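# Zeroth-Order Feedback Optimization at the Optimal Rate Without a Common Clock

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study cooperative optimization in which each agent controls one block of a joint action and observes only the value of its own cost. For smooth nonconvex costs, Tang, Ren and Li reach squared gradient norm $\epsilon$ in $O(\bar b\sqrt n\,d/\epsilon^2)$ steps. Their agents must perturb their actions simultaneously, and they ask whether this can be avoided. We give an algorithm that takes time $O((s+B)/\epsilon)$ with no common clock, even if an adaptive adversary schedules the agents and their messages. Here $B$ bounds the communication delay, and $s\le d$ is an unknown coupling rank, no larger than the sparsity of the local gradients. In high dimension this matches lower bounds that hold even with a clock. The main step recovers a gradient, in polynomial time, from function values at unknown grid points. The algorithm uses polynomially many bits of each value. A variant for oblivious schedules uses logarithmically many and loses one logarithmic factor in time.**

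## I. INTRODUCTION

This paper concerns $n$ agents who jointly solve

$$\min_{x^i\in\mathbb R^{d_i}}\ f(x^1,\dots,x^n)=\frac1n\sum_{j=1}^n f_j(x^1,\dots,x^n). \tag{1}$$

Agent $i$ sets the block $x^i$ and measures $f_i$ at whatever joint action is in force. The costs are smooth and may be nonconvex, and the total dimension is $d=\sum_i d_i$.

Tang, Ren and Li [1] proposed the Zeroth-order Feedback Optimization (ZFO) algorithm for (1). By their main theorem, it brings the expected average squared gradient norm below $\epsilon$ in $O(\bar b\sqrt n\,d/\epsilon^2)$ steps, where $\bar b$ is the root mean square of the pairwise delay bounds. ZFO pairs each measurement with the perturbation that caused it, so the agents must act in lockstep. Remark 1 of [1] leaves open whether this synchronization can be removed without slowing convergence.

Two elementary methods show what is at stake. Let $B$ bound the time a message needs to reach every agent. With a common clock, the agents can perturb the $d$ coordinates in turn, exchange the results, and take a gradient step. This takes time $O((d+B)/\epsilon)$. It is already faster than [1], and we take it as the benchmark. Without a clock, they can surround every evaluation with a network-wide handshake, but this takes time $O(dB/\epsilon)$. If they omit the handshakes, an agent no longer knows at which point its cost was evaluated.

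### A. Our Contributions

First, we show that the agent does not need to know. We construct a decoder that recovers $\nabla f_j(x)$ from the value at $x$, the value at one known random point nearby, and values at *unknown* points of a small grid. The decoder runs in polynomial time and detects by itself when it has enough data.

Second, we use the decoder to solve (1) in time $O((s+B)/\epsilon)$ with high probability, under an adversarial asynchronous schedule (Theorem 1). The agents know neither $s$ nor $B$, and their relative speeds do not enter the time bound. The Lipschitz assumption of [1] is not needed. The bound is never worse in order than the synchronous benchmark, and it is better when $s+B\ll d$.

Third, for schedules fixed in advance, we give a simpler decoder whose perturbation radius and tolerated measurement error are only polynomially small (Theorem 2).

| Method | Schedule | Time |
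|---|---|---|
| ZFO [1], [2] | common clock | $O(\bar b\sqrt n\,d/\epsilon^2)$ |
| Coordinate differences | common clock | $O((d+B)/\epsilon)$ |
| Coordinate differences with handshakes | asynchronous, adaptive | $O(dB/\epsilon)$ |
| **Theorem 1** | asynchronous, adaptive | $O((s+B)/\epsilon)$, with $s\le d$ |
| **Theorem 2** (low precision) | asynchronous, oblivious | $O((d\log(d/\epsilon)+B)/\epsilon)$ |

### B. Related Work

*a) Cooperative zeroth-order optimization:* The journal version [2] of [1] adds convex and noisy settings and keeps the noiseless nonconvex bound. Zheng, Javidi and Touri [3] treat diminishing parameters, with rates approaching $T^{-1/2}$. Behmandpoor, Moonen and Patrinos [4] obtain $O(T^{-1/2})$ with asynchronous updates, but still require aligned perturbations and global time stamps. Shen et al. [5] allow asynchronous queries when every agent observes the global cost. In consensus problems such as [6], each agent chooses its entire query point, so the difficulty studied here does not arise.

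*b) Centralized complexity:* Exact values give the complexity $O(d/\epsilon)$ [7], which Xia and Yuan [8] proved optimal in high dimension. Zhou et al. [9] showed that $\Omega(1/\epsilon)$ rounds are needed even with parallel queries. Sparse gradients can be estimated by compressed sensing when the query points are known [10].

*c) Lattice methods:* We use the LLL algorithm and its standard application to integer relations [11]. Excluding false relations by a union bound goes back to work on subset sums [12], [13]. Lattice reduction has been applied to regression with shuffled but known covariates [14], and with discrete coefficients [15]. Closest to our decoder are the hidden subset sum problem [16] and reconstruction from unlabeled lengths [17], where the design is unknown and the signal is random. In our problem the signal is an arbitrary real vector and an adversary influences the design. The new ingredient is a single random reference measurement, which identifies the coordinates and certifies the answer.

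### Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. For $v\in\mathbb R^d$, $v^i$ is the block of agent $i$ and $v_c$ is coordinate $c$. We put $[H]=\{1,\dots,H\}$.

## II. PROBLEM FORMULATION

The system starts at $x_0$ and evolves through *events* at times $0<t_1<t_2<\cdots$, with $t_e\to\infty$. At each event a nonempty set of agents is *active*.

1) **Zeroth-order information.** An active agent $i$ obtains a *reading* of $f_i$ at the joint action in force just before the event. It may then choose a new action, which stays in force until it changes it again. A reading may have an error of size at most $\sigma$. The setting of [1] is $\sigma=0$.

2) **Localized communication.** An active agent receives the messages delivered to it and may broadcast its own. Broadcasts are relayed between neighbors in a connected network.

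3) **No common clock.** Agents do not observe the time, the event number, or who else is active. A scheduler chooses the event times, active sets, deliveries and reading errors.

An *adaptive* scheduler knows the costs and the entire past, including all random choices already made by the agents. An *oblivious* scheduler fixes the times, active sets and delays in advance. It also fixes each reading error in advance, as a function of the event, the agent and the joint action.

Fix an integer $W\ge1$, for instance $W=1$. The **coupling rank** $s$ is the least positive integer such that every gradient $\nabla f_j(x)$ lies in the real span of $s$ vectors from $\{-W,\dots,W\}^d$. These vectors are unknown and may depend on $j$ and $x$. The coordinate vectors show that $s\le d$, so the definition places no restriction on the costs.

### A. Examples: Wind Farms and Aggregative Costs

In the wind farm example of [1], each turbine chooses one scalar. If the power of each turbine is affected by at most $m$ others, then $s\le m+1$. The agents need not know which turbines these are.

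For scalar actions and costs of the form $f_j(x)=h_j(x^j,\sum_i x^i)$, the gradients are generally dense, yet $s\le2$ for every $n$.

## III. ALGORITHM

### A. Preliminaries on Integer Relations

Suppose an agent sees $y=Ag$, where both $g\in\mathbb R^d$ and the invertible integer matrix $A$ are unknown. Then $g=Py/D$ for some integer matrix $P$ and integer $D\neq0$. Suppose it also sees $y_{\rm ref}=\langle\gamma,g\rangle$ for a known random $\gamma$. Then

$$D\,y_{\rm ref}-\sum_{c,l}P_{cl}\,\gamma_cy_l=0. \tag{2}$$

This is an integer relation among numbers the agent knows. Conversely, we will show that with high probability every approximate relation of this form, with bounded coefficients and $D\ne0$, satisfies $Py/D\approx g$.

To find relations we use a procedure $\mathsf{Rel}(v,R)$, defined for $v\in\mathbb Q^\ell$, $R\ge1$ and a fixed rational parameter $\rho>0$. It computes an LLL-reduced basis of the lattice

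$$\{(p,\langle p,v\rangle/\rho):p\in\mathbb Z^\ell\}.$$

If some basis vector has nonzero first entry and norm at most $2^\ell R$, the procedure returns the part $p$ of one such vector. Otherwise it fails.

### B. The Proposed Algorithm

A *handshake* means that an agent broadcasts a message labeled with the current iteration and step, and then waits until it has received that step's message from all $n$ agents. This is the usual barrier of distributed computing; see [18]. The agent starts the next step at the activation at which its wait ends.

Given a base reading $\hat f_i^{\,0}$, agent $i$ *normalizes* a reading $\hat f_i$ by rounding $(\hat f_i-\hat f_i^{\,0})/u$ to the nearest multiple of $\nu/2$.

**Algorithm 1: Asynchronous feedback optimization (agent $i$)**

**Require:** $N,L,\zeta$ and the parameters in (4). Set $x^i(0)=x_0^i$.

For $k=0,\dots,N-1$:

1. Take action $x^i(k)$. Handshake.
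2. Record the current reading as the base reading $\hat f_i^{\,0}$. Handshake.
3. Draw $\gamma^i$ uniformly from $\{1/\Gamma,2/\Gamma,\dots,1\}^{d_i}$ and take action $x^i(k)+u\gamma^i$. Handshake, sending $\gamma^i$.
4. Record the current normalized reading as $y_{\rm ref}$. Handshake.
5. Start *probing*: at this and every later activation until Step 7, draw a fresh uniform $a^i\in[H]^{d_i}$ and take action $x^i(k)+ua^i$. Handshake.
6. Pass each subsequent normalized reading to the decoder until it returns a vector. Round its entries to the nearest multiples of $\zeta/d$, obtaining $\hat g_i(k)$. Handshake, sending $\hat g_i(k)$.
7. Stop probing, and set
$$\bar g(k)=\frac1n\sum_{j=1}^n\hat g_j(k),\qquad x^i(k+1)=x^i(k)-\frac1L\,\bar g^{\,i}(k). \tag{3}$$

**The decoder** knows $\gamma$ and $y_{\rm ref}$. It maintains a list $y=(y_1,\dots,y_m)$, which is empty at the start of each iteration. It handles each new normalized reading $y'$ in two steps.

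- *Screen.* If $\mathsf{Rel}((y',y_1,\dots,y_m),Q)$ fails, append $y'$ to the list.
- *Solve.* Apply $\mathsf{Rel}(\cdot,Q^{2d+3})$ to the vector consisting of $y_{\rm ref}$ followed by the $dm$ numbers $-\gamma_cy_l$. If it succeeds, write its output as $(D,P)\in\mathbb Z\times\mathbb Z^{d\times m}$, as in (2), and return $Py/D$.

When $m=0$, we interpret $Py$ as zero. Screening keeps the list at length at most $s$, however many readings a fast agent takes.

**Remark 1.** The probes $a^i$ are never communicated, and no reading in Step 6 is aligned with another agent's moves. Only two readings per agent and iteration are coordinated, and this is done through messages alone. Thus we answer the question of [1] with a new algorithm. We make no claim about running the ZFO recursion itself asynchronously.

## IV. CONVERGENCE ANALYSIS

**Assumption 1.** Each $\nabla f_j$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.

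**Assumption 2.** There are an integer $K\ge1$ and a number $B\ge1$ such that:

(a) every agent is active at least once and at most $K$ times in each interval $(t,t+1]$, $t\geq0$;

(b) a message broadcast at time $t$ is received by every agent, including its sender, at an activation in $(t,t+B]$.

The model of [1] is the case in which all agents are active exactly at the integer times. There $K=1$ and $B=\max_{i,j}b_{ij}+\Delta$, where $b_{ij}$ is the graph distance and $\Delta$ bounds the additional delay. The relay rule of [1] forwards only the newest record of each agent. It gives (b) if that record contains the agent's last two messages, because the handshakes ensure that everyone has received the earlier ones.

Write $F_0=f(x_0)-f^*$.

**Theorem 1 (Main result).** *Let Assumptions 1 and 2 hold. Given $N\ge1$, $\delta\in(0,1)$ and a rational $\zeta>0$, set*

$$\begin{gathered}H=\max\{W,\lceil 3n^2dKN/\delta\rceil\},\qquad Q=(2dH)^{2d},\qquad\Gamma=Q^{9d^3},\\ \nu=\zeta/\Gamma^2,\qquad\rho=Q\nu,\qquad u=\nu/(LdH^2).\end{gathered}\tag{4}$$

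*Suppose $\sigma\le u\nu/8$. For every adaptive scheduler, with probability at least $1-\delta$, Algorithm 1 finishes by time*

$$T=1+N(2s+6B)$$

*and its iterates satisfy*

$$\frac1N\sum_{k=0}^{N-1}\|\nabla f(x(k))\|^2\le\frac{2LF_0}{N}+\zeta^2. \tag{5}$$

*The decoder processes each reading in time polynomial in $d$, $\log H$, and the bit lengths of $\zeta$ and the normalized readings. For an oblivious scheduler, the upper bound $K$ in Assumption 2 is unnecessary, and one may put $K=1$ in (4).*

Taking $N=\lceil4LF_0/\epsilon\rceil$ and $\zeta^2\le\epsilon/2$ gives the following.

**Corollary 1 (Time complexity).** *For $0<\epsilon\le LF_0$, with probability at least $1-\delta$, the left side of (5) is at most $\epsilon$ after time*

$$T=O\!\left(\frac{(s+B)\,LF_0}{\epsilon}\right). \tag{6}$$

*The implied constant is absolute.*

Theorem 1 is proved in Appendix I. We comment on four aspects of it.

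1) **Comparison with ZFO.** The rate improves from $T^{-1/2}$ to $T^{-1}$. In the model of [1] we have $b_{ij}<n\le d$ and $\Delta\le\bar b$, so $s+B\le2d+\bar b$. The product $\bar b\sqrt n\,d$ is therefore replaced by a sum. If the costs are $G$-Lipschitz, as in [1], the failure event adds at most $\delta G^2$ to the expected error, and $\delta$ can be reduced at no cost in time.

2) **Optimality.** All agents know $\bar g(k)$, so they can agree on the iterate with the smallest $\|\bar g(k)\|$. Its true gradient has norm at most $\sqrt\epsilon+2\zeta$. Known lower bounds then show that both terms in (6) are needed in high dimension, even with a clock.

   Let $\kappa=LF_0/\epsilon$ exceed a sufficiently large constant. Xia and Yuan [8] show that in dimension $s\ge C\kappa\log(2+\kappa)$, a randomized method needs $\Omega(s\kappa)$ exact values to reach $\|\nabla f\|^2\le\epsilon$ with probability $2/3$. Give all agents the same cost, depending on $s$ coordinates. A synchronous schedule then supplies one value per unit time.

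   For fixed $L,F_0$ and dimension $s=\widetilde\Omega(\epsilon^{-2})$, reaching $\mathbb E\|\nabla f\|\le\sqrt\epsilon$ takes $\Omega(1/\epsilon)$ rounds of $\operatorname{poly}(s)$ queries [9, Theorem 4]. Take two agents. Let the first own the relevant coordinates, have zero cost, and hear from the second only every $B$ time units. Each period is one round of $B$ queries, which gives $\Omega(B/\epsilon)$ for $B\le\operatorname{poly}(s)$.

3) **Precision.** In the exact-value model of [1], the condition on $\sigma$ holds automatically. The algorithm uses $O(d^4\log(dH)+\log(2+L)+\log(2+1/\zeta))$ fractional bits of each reading. This is polynomial, but far beyond physical sensors. Section V addresses this limitation.

4) **Communication.** Each agent makes six broadcasts per iteration, containing $O(d)$ numbers in total. Messages are thus fewer but longer than in ZFO, where each agent broadcasts two numbers per step.

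## V. A VARIANT WITH LOGARITHMIC PRECISION

Suppose the agents know a bound $\bar s\in[d]$ on the number of nonzero entries of every $\nabla f_j(x)$. The choice $\bar s=d$ is always valid. We make perturbations rare, as in random-access channels [19], and identify each coordinate by the ratio of two amplitudes. The reference reading serves as a randomized check in the manner of Freivalds [20]. Set

$$\begin{gathered}\tau=16\bar s\lceil\ln(6\bar snN/\delta)\rceil,\qquad M=K\tau,\qquad Z=300\,nNd^2M^2/\delta,\\ \mu=\zeta/Z,\qquad\nu=\mu/(5dZ),\qquad u=\nu/(16Ld).\end{gathered}\tag{7}$$

We change Algorithm 1 in three places.

- In Step 3, draw $\gamma^i$ uniformly from $[0,1]^{d_i}$.
- In Step 5, the owner of coordinate $c$ draws independent uniform amplitudes $\alpha_c\in[1,2]$ and $\beta_c\in[3,4]$, and sends them in the handshake. At each activation it independently sets $a_c$ to $\alpha_c$ or $\beta_c$, with probability $1/(4\bar s)$ each, and otherwise to $0$.
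- In Step 6, say that a pair $(y,y')$ of normalized readings *matches* $c$ if $|\beta_cy-\alpha_cy'|\le6\nu$. After each reading, form a candidate $\tilde g$ by putting $\tilde g_c=y/\alpha_c$ for a matching pair with the largest $|y|$, breaking ties by a fixed rule. Put $\tilde g_c=0$ if no pair matches $c$. Return $\tilde g$ if $|y_{\rm ref}-\langle\gamma,\tilde g\rangle|\le22d\mu$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let the scheduler be oblivious, and suppose $\sigma\le u\nu/8$ with the parameters (7). With probability at least $1-\delta$, the modified algorithm finishes by time $1+N(\tau+6B)$ and satisfies (5).*

The proof is in Appendix II. Here $1/u$ and the inverse of the tolerated error are polynomial in $d,K,N,L,1/\zeta$ and $1/\delta$.

## VI. CONCLUSION

With exact cost values, cooperative agents can find stationary points at the optimal synchronous rate without a common clock, and they can adapt to an unknown coupling rank. For oblivious schedules, logarithmic precision suffices at the price of one logarithmic factor. We have not determined whether that factor is necessary, or how much precision is needed against an adaptive scheduler. Our results do not cover measurement noise of fixed size.

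## APPENDIX I: PROOF OF THEOREM 1

We use repeatedly that $H\geq3$, $Q\ge2^{d+1}$ and $Q\ge4d^2H^2$. Also, a square matrix of order at most $d$, with entries bounded by $dH^2$, has determinant at most $d!\,(dH^2)^d\le Q$ in absolute value.

**Lemma 1.** *The procedure $\mathsf{Rel}(v,R)$ runs in polynomial time. Any output $p$ has nonzero first entry and satisfies*

$$\|p\|_\infty\le2^\ell R,\qquad|\langle p,v\rangle|\le2^\ell R\rho.$$

*It succeeds whenever some $p^*\in\mathbb Z^\ell$ with nonzero first entry satisfies $\|p^*\|_\infty\le R$ and $|\langle p^*,v\rangle|\le R\rho$.*

*Proof.* The output bounds hold by construction. By [11, Propositions (1.6) and (1.26)], a reduced basis $b_1,\dots,b_\ell$ of a rational lattice is computable in polynomial time, and its Gram–Schmidt vectors $b_t^*$ satisfy $\|b_i\|\le2^{(t-1)/2}\|b_t^*\|$ for $i\le t$.

The lattice vector $w$ associated with $p^*$ has norm at most $\sqrt{\ell+1}\,R$. Write $w=\sum_{i\le t}c_ib_i$ with integers $c_i$ and $c_t\ne0$. Then $\|b_t^*\|\le\|w\|$, so

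$$\|b_i\|\le2^{(\ell-1)/2}\sqrt{\ell+1}\,R\le2^\ell R\qquad(i\le t).$$

Since $w$ has nonzero first entry, so does one of $b_1,\dots,b_t$. □

Now fix an iteration $k$ and an agent $j$. Condition on the history through the event at which the last estimate of iteration $k-1$ is broadcast (no conditioning is needed for $k=0$). This history determines $x=x(k)$ and $g=\nabla f_j(x)$. No agent has yet begun iteration $k$, so all its random draws are fresh. Let $T_j$ be the time at which agent $j$ completes the handshake in Step 5.

**Lemma 2.** *Agent $j$'s reference reading satisfies $|y_{\rm ref}-\langle g,\gamma\rangle|\le\nu$. From $T_j$ until its decoder returns, all agents are probing. Every input $y'$ to this decoder satisfies $|y'-\langle g,a\rangle|\le\nu$, where $a\in[H]^d$ is the joint probe in force at the reading.*

*Proof.* When $j$ reads in Step 2, it has received all messages of Step 1, so every agent has taken action $x^i$. No agent has entered Step 3, since that requires $j$'s message from Step 2. The base reading is therefore taken at $x$. In the same way, the reading in Step 4 is taken at $x+u\gamma$. All agents start probing before $T_j$, and none stops before receiving $\hat g_j(k)$.

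For $\|z\|_\infty\le H$, smoothness gives

$$\left|\frac{f_j(x+uz)-f_j(x)}u-\langle g,z\rangle\right|\le\frac{LudH^2}2=\frac\nu2 .$$

Reading errors add at most $2\sigma/u\le\nu/4$, and rounding adds at most $\nu/4$. □

By the definition of $s$, we can write $g=V^\top h$, where $h\in\mathbb R^r$, $1\le r\le s$, and $V\in\mathbb Z^{r\times d}$ has independent rows and $\|V\|_\infty\le H$. Call $Va\in\mathbb Z^r$ the *signature* of a reading with probe $a$. Then

$$\|Va\|_\infty\le dH^2,\qquad\langle g,a\rangle=\langle h,Va\rangle. \tag{8}$$

Signatures are used only in the analysis.

**Lemma 3.** *The signatures of the listed readings are linearly independent, so $m\le r$. For every reading $y'$ screened so far, there are integers $q_0\ne0,q_1,\dots,q_m$ of absolute value at most $Q^2$ with*

$$\Big|q_0y'+\sum_{l=1}^mq_ly_l\Big|\le Q^3\nu. \tag{9}$$

*Proof.* We argue by induction on the readings. Suppose the signature of a new reading $y'$ lies in the span of the listed signatures. Cramer's rule gives an integer dependence among these $m+1$ signatures, with coefficients bounded by $Q$ and a nonzero coefficient on the new one. By (8) and Lemma 2, the same combination of the readings has absolute value at most $(m+1)Q\nu\le Q\rho$. By Lemma 1 the screening call succeeds, so $y'$ is not appended. This proves independence.

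If a reading is not appended, its screening call returns (9), because $2^{m+1}\le Q$. If it is appended, (9) holds trivially. These relations remain valid as the list grows, with zero coefficients on later entries. □

The next lemma shows that screening discards no information the decoder needs.

**Lemma 4.** *The decoder returns no later than the first reading at which the signatures of all its inputs span $\mathbb R^r$.*

*Proof.* Choose inputs $y'_1,\dots,y'_r$ with independent signatures, and let $S$ be the $r\times r$ matrix with these signatures as rows. Then $|y_i'-(Sh)_i|\le\nu$ for each $i$. The integer matrix $E=V^\top\operatorname{adj}(S)$ satisfies

$$\|E\|_\infty\le rHQ\le Q^2,\qquad ESh=\det(S)\,g .$$

Let $q^{(i)}$ be a relation (9) for $y_i'$. Define the integers

$$\Pi=\prod_{i=1}^rq_0^{(i)},\qquad U_{il}=-q_l^{(i)}\,\Pi/q_0^{(i)}\quad(i\le r,\ 1\le l\le m).$$

Then $1\le|\Pi|\le Q^{2d}$ and $\|U\|_\infty\le Q^{2d}$. Multiplying the $i$th relation by $\Pi/q_0^{(i)}$ gives

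$$\|\Pi Sh-Uy\|_\infty\le Q^{2d}\nu+Q^{2d-2}Q^3\nu\le2Q^{2d+1}\nu .$$

Put $D^*=\Pi\det S\ne0$ and $P^*=EU$. Both $|D^*|$ and $\|P^*\|_\infty$ are at most $Q^{2d+3}$, and

$$\|D^*g-P^*y\|_\infty=\|E(\Pi Sh-Uy)\|_\infty\le2dQ^{2d+3}\nu .$$

Since $\|\gamma\|_\infty\le1$, it follows that

$$|D^*y_{\rm ref}-\gamma^\top P^*y|\le|D^*|\nu+2d^2Q^{2d+3}\nu\le Q^{2d+3}\rho .$$

By Lemma 1, the solving call succeeds. □

The scheduler sees $\gamma$ before probing starts, so the list $y$ may depend on $\gamma$. We therefore prove correctness on an event that involves only $\gamma$ and $g$.

**Lemma 5.** *With probability at least $1-1/H$ over $\gamma$, any vector returned by the decoder is within $\zeta/2$ of $g$, whatever the probes, schedule and admissible reading errors.*

*Proof.* Put $R=Q^{3d+3}$. Consider the event

$$|\gamma^\top Cg|\ge\frac{\|Cg\|_\infty}{2\Gamma}\quad\text{for all }C\in\mathbb Z^{d\times d}\text{ with }\|C\|_\infty\le QR/2. \tag{10}$$

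Fix $C$ with $w=Cg\ne0$, and choose $c$ with $|w_c|=\|w\|_\infty$. Given the other coordinates of $\gamma$, the $\Gamma$ equally likely values of $\gamma^\top w$ are spaced $|w_c|$ apart. At most one of them violates the inequality in (10). The number of matrices is at most

$$(QR+1)^{d^2}\le Q^{(3d+5)d^2}\le Q^{8d^3}.$$

Hence (10) fails with probability at most $Q^{8d^3}/\Gamma\le1/H$.

Assume (10), and suppose the decoder returns $Py/D$. The solving call has $\ell\le d^2+1$, so $2^\ell\le Q^d$. Lemma 1 gives

$$1\le|D|\le R,\qquad\|P\|_\infty\le R,\qquad|Dy_{\rm ref}-\gamma^\top Py|\le QR\nu .$$

Let $A\in[H]^{m\times d}$ have the probes of the listed readings as rows, so that $\|y-Ag\|_\infty\le\nu$. The integer matrix $C=DI_d-PA$ has $\|C\|_\infty\le(1+dH)R\le QR/2$. Moreover,

$$|\gamma^\top Cg|\le|Dy_{\rm ref}-\gamma^\top Py|+R\nu+d^2R\nu\le2QR\nu .$$

By (10), $\|Cg\|_\infty\le4\Gamma QR\nu$. Since $Dg-Py=Cg-P(y-Ag)$ and $|D|\ge1$,

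$$\|g-Py/D\|\le\sqrt d\,(4\Gamma Q+d)R\nu\le\Gamma Q^{3d+5}\nu\le\Gamma^2\nu/2=\zeta/2 .\qquad\square$$

It remains to show that the scheduler cannot keep the signatures in a proper subspace.

**Lemma 6.** *With probability at least $1-2nKs/H$, the decoder returns by time $T_j+2s$. For an oblivious scheduler, the probability is at least $1-s/H$, with no upper bound on activation rates.*

*Proof.* Let $t=T_j+2l$ with $0\le l<r$, and suppose the decoder has not returned by time $t$. By Lemma 4, some $w\in\mathbb R^r\setminus\{0\}$ is orthogonal to the signatures of all its inputs so far. Choose $w$ as a function of the history up to $t$, and put $v=V^\top w$. The rows of $V$ are independent, so $v\ne0$. Any later input with $\langle v,a\rangle\neq0$ increases the dimension of the span of the signatures.

Call an event *relevant* if an agent $i$ with $v^i\ne0$ is active in it. While the decoder is running, a relevant event redraws some $a_c$ with $v_c\ne0$. Condition on the past, the scheduler's choice of the event, and the other draws in it. At most one of the $H$ values of $a_c$ then gives $\langle v,a\rangle=0$. Other events leave $\langle v,a\rangle$ unchanged.

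There are at most $2nK$ events in $(t,t+2]$. Except with probability $2nK/H$, every relevant event in this interval that occurs while the decoder is running therefore leaves $\langle v,a\rangle\ne0$. A relevant event occurs in $(t,t+1]$, and agent $j$ reads in $(t+1,t+2]$. So by time $t+2$, either the decoder has returned or the dimension has increased. A union bound over $l$, together with Lemma 4, proves the first claim.

For an oblivious scheduler, consider $j$'s first reading in $(t+1,t+2]$ and the last relevant event before it. This event occurs after $t$, and it is determined by $v$ and the fixed schedule. Only its draw matters, so the bound $2nK/H$ can be replaced by $1/H$. □

*Proof of Theorem 1.* Apply Lemmas 5 and 6 to each agent and each successive iteration. The total failure probability is at most

$$nN(1+2nKs)/H\le3n^2dKN/H\le\delta .$$

For an oblivious scheduler, the same estimate holds with $K=1$. Assume from now on that no failure occurs.

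Let $\theta_k$ be the time at which the last agent begins iteration $k$, and let $\theta_N$ be the finishing time. Then $\theta_0\le1$. Each handshake ends for all agents within time $B$ of its last broadcast, so $T_j\le\theta_k+5B$ for every $j$. All estimates are broadcast by time $\theta_k+5B+2s$. Thus $\theta_{k+1}\le\theta_k+2s+6B$, which proves the time bound.

Rounding in Step 6 adds an error of at most $\zeta/2$. Hence $\|\hat g_j(k)-\nabla f_j(x(k))\|\le\zeta$ for all $j$, and $\|\bar g(k)-\nabla f(x(k))\|\le\zeta$. By (3) and smoothness,

$$\begin{aligned}f(x(k+1))-f(x(k))&\le-\frac1L\langle\nabla f(x(k)),\bar g(k)\rangle+\frac1{2L}\|\bar g(k)\|^2\\&=-\frac1{2L}\|\nabla f(x(k))\|^2+\frac1{2L}\|\bar g(k)-\nabla f(x(k))\|^2 .\end{aligned}$$

Summing over $k$ and using $f(x(N))\ge f^*$ gives (5).

Finally, each reading causes two calls to $\mathsf{Rel}$, on lattices of rank at most $d^2+1$. Since $\log\Gamma=18d^4\log(2dH)$, Lemma 1 gives the claim on running time. □

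## APPENDIX II: PROOF OF THEOREM 2

Fix $j$ and $k$, and condition as in Appendix I. The proof of Lemma 2 applies with $4$ in place of $H$, so all normalized readings again have error at most $\nu$. The schedule is oblivious and the durations of Steps 1–5 do not depend on any draw. Thus $T_j$ is now fixed.

Draw in advance, for every coordinate and every activation of its owner, the choice among the symbols $0,\alpha,\beta$. Consider the at most $M$ readings that $j$ would take in $(T_j,T_j+\tau]$ if probing never stopped. They agree with the actual readings until the decoder returns. They are independent of $\gamma$, and so are the candidates formed from them. Put $\lambda=Z\nu=\mu/(5d)$. We define three events, each of which fails with probability at most $\delta/(3nN)$.

*Event 1: each nonzero coordinate is seen alone.* For $0\le l<\tau/2$, take $j$'s first reading in $(T_j+2l+1,T_j+2l+2]$. All symbols in force at that reading were drawn after $T_j+2l$, so they are independent across $l$. Fix $c\in\operatorname{supp}g$ and one of its two amplitudes. The probability that $c$ has this amplitude, while the probe vanishes on the rest of the support, is at least

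$$\frac1{4\bar s}\Big(1-\frac1{2\bar s}\Big)^{\bar s-1}\ge\frac1{8\bar s}.$$

Event 1 is that this happens at least once for each such $c$ and each amplitude. It fails with probability at most $2\bar s\,e^{-\tau/(16\bar s)}\le\delta/(3nN)$.

*Event 2: large coordinates cause no false matches.* Condition on the symbols. Consider a coordinate $c$ and a pair of readings with probes $a,a'$. Suppose some $b\neq c$ has $|g_b|\ge\lambda$ and $(a_b,a_b')\ne(0,0)$. The quantity

$$\Phi=\beta_c\langle g,a\rangle-\alpha_c\langle g,a'\rangle$$

is affine in an amplitude of $b$ that occurs in the pair. Its slope is $g_b\beta_c$, $-g_b\alpha_c$ or $g_b(\beta_c-\alpha_c)$, and so has absolute value at least $\lambda$. A match implies $|\Phi|\le12\nu$, which has probability at most $24\nu/\lambda$. Event 2 is that no such match occurs. It fails with probability at most $24dM^2/Z\le\delta/(3nN)$.

*Event 3: no inaccurate candidate is accepted.* If $\|\tilde g-g\|>\zeta/2$, then some entry of $\tilde g-g$ exceeds $\zeta/(2d)$ in absolute value. Acceptance implies $|\langle\gamma,\tilde g-g\rangle|\le23d\mu$. Since $\tilde g$ is independent of $\gamma$, this has probability at most $92d^2\mu/\zeta$. Event 3 is that no such candidate is accepted. It fails with probability at most $92d^2M/Z\le\delta/(3nN)$.

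Assume all three events, and consider the candidate formed after the last of these readings. By Event 2, every pair matching $c$ satisfies

$$|y-g_ca_c|\le4d\lambda+\nu\le\mu,\qquad|y'-g_ca_c'|\le\mu .$$

If $|g_c|\le4\mu$, then $|\tilde g_c|\le17\mu$, and so $|\tilde g_c-g_c|\le21\mu$.

If $|g_c|>4\mu$, no matching pair has $a_c=\beta_c$, since that would give

$$|\beta_cy-\alpha_cy'|\ge|g_c|\beta_c(\beta_c-\alpha_c)-6\mu>6\mu\ge6\nu .$$

A matching pair with $a_c=0$ has $|y|\le\mu$, whereas Event 1 supplies a matching pair with $|y|\ge|g_c|-\nu>3\mu$. The selected pair therefore has $a_c=\alpha_c$, and $|\tilde g_c-g_c|\le\mu$.

Thus $\|\tilde g-g\|_\infty\le21\mu$, and $|y_{\rm ref}-\langle\gamma,\tilde g\rangle|\le\nu+21d\mu\le22d\mu$. The decoder therefore returns by time $T_j+\tau$. By Event 3, its output is within $\zeta/2$ of $g$, even if it returns earlier. A union bound over $j$ and $k$ gives total failure probability at most $\delta$. The timing and descent arguments at the end of Appendix I, with $\tau$ in place of $2s$, complete the proof. □
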